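# One Cut per Constraint: An Elementary Proof of Non-Asymptotic Bounds for Dual Methods in Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives an elementary proof of the results of Görtzen and Schmeink on dual methods for multiuser multicarrier resource allocation. Rate functions are assumed to be continuous, concave, sublinear, and zero at zero power. Sum rate maximization and sum power minimization are considered under $m$ constraints, either a single global one or one per user. If the problem with subcarrier sharing is feasible, it has zero duality gap and an optimal solution which shares at most $m$ subcarriers. Earlier proofs obtain the first fact from a separating hyperplane and the second from a dimension argument. Here, one construction yields both and uses neither tool: each Lagrange multiplier is rounded so that it jumps at most once across the band, and each piece of the band goes to the highest bidder. The known performance bounds follow for both rate maximization problems and for power minimization with a global demand.**

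***Index Terms*—Resource allocation, orthogonal frequency division multiple access (OFDMA), duality theory, subcarrier sharing, auctions.**

## I. Introduction

In a multicarrier system, $N$ orthogonal subcarriers have to be distributed among $K$ users, together with the power spent on them. Dual methods approach this resource allocation problem (RAP) by putting a price on each power budget or rate demand, after which every subcarrier can be treated separately. They were justified for $N\to\infty$ in [2].

For finite $N$, Görtzen and Schmeink [1] analyze four RAPs with $m=1$ or $m=K$ constraints. Their main result is that the RAP with subcarrier sharing is equivalent to a convex problem, has zero duality gap, and has a solution in which at most $m$ subcarriers are shared. Rounding this solution gives performance bounds for three of the four problems.

The proofs of such results that we know of have two stages. First, strong duality is obtained from a separating hyperplane, for example through Slater's theorem [3]. Second, a solution is made sparse by a dimension argument. In [1], the second stage uses basic solutions of linear programs. For general separable problems, it uses the Shapley-Folkman lemma [4], [5], which has a short derivation from the conic Carathéodory theorem [6]. Later variants work with extreme points of the optimal set [7], vertices of an auxiliary linear program [8], or faces of convex hulls [9].

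The contribution of this work is a proof in which neither stage occurs. We lay the subcarriers side by side and let each of the $m$ prices jump by a small step at no more than one point of the band. These cuts divide the band into at most $N+m$ pieces, so the bound on sharing is a count of intervals. Moving a cut changes the consumption of resources continuously. The prices can therefore be raised until the constraints balance, and this closes the duality gap. Beyond the concavity of the rate functions, only compactness is used. The argument covers all four problems at once, needs no constraint qualification, and includes the existence of an optimal solution. It does rely on each user being charged to only one constraint, so it is not a proof of the general Shapley-Folkman lemma.

Several ingredients are borrowed. Monotone price adjustment goes back to markets with substitutes [10], and approximate optimality under small price steps to the auction algorithm [11]. The closest argument known to us is the primal-dual method for budgeted allocation in [12], which raises one multiplier per bidder and reassigns items to the highest bidder. Subdividing the band to imitate time sharing appears in [2], and meeting $m$ conditions with $m$ cuts is familiar from [13]. Rounding a vector with a common offset underlies the Freudenthal-Kuhn triangulation [14]. What we have not found in the literature is the use of this rounding on the prices, along the band, to obtain duality and sparsity together.

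Section II introduces the system model. Section III proves the main result, which comprises Props. 1–7 of [1]. Section IV derives the performance bounds, and Section V concludes the paper.

## II. Preliminaries

User $k$ obtains the rate $r_{k,n}(p)$ by spending power $p$ on subcarrier $n$. As in [1], each $r_{k,n}\colon\mathbb R_+\to\mathbb R_+$ is continuous and satisfies:

1) $r_{k,n}$ is concave,
2) $r_{k,n}(0)=0$,
3) $r_{k,n}(p)/p\to0$ as $p\to\infty$.

The two *rate problems* maximize the sum rate under a positive global power budget (SRMP) or positive individual budgets (SRMPI). The two *power problems* minimize the sum power under a global rate demand (SPMP) or individual demands (SPMPI). Table I writes each as a maximization of a utility $u$ subject to $m$ bounds on a usage $a$. User $k$ is charged to constraint $i(k)$.

**TABLE I.** The four problems in a common form.

| Problem | $m$ | $i(k)$ | $u_{k,n}(p)$ | $a_{k,n}(p)$ | $b_i$ |
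|---|---|---|---|---|---|
| SRMP | $1$ | $1$ | $r_{k,n}(p)$ | $p$ | $p^{\max}$ |
| SRMPI | $K$ | $k$ | $r_{k,n}(p)$ | $p$ | $p_i^{\max}$ |
| SPMP | $1$ | $1$ | $-p$ | $-r_{k,n}(p)$ | $-r^{\min}$ |
| SPMPI | $K$ | $k$ | $-p$ | $-r_{k,n}(p)$ | $-r_i^{\min}$ |

With $x_{k,n}$ denoting the share of user $k$ in subcarrier $n$, the RAP with subcarrier sharing is

$$
\begin{aligned}
\text{(P-S)}\quad \underset{x_{k,n}\ge0,\ p_{k,n}\ge0}{\text{maximize}}\quad & U=\sum_{k,n}x_{k,n}u_{k,n}(p_{k,n})\\
\text{subject to}\quad & A_i=\sum_{k:\,i(k)=i}\ \sum_n x_{k,n}a_{k,n}(p_{k,n})\le b_i,\quad i=1,\dots,m,\\
&\sum_k x_{k,n}=1,\quad n=1,\dots,N. \qquad\text{(MC)}
\end{aligned}
$$

The original problem (P) additionally requires $x_{k,n}\in\{0,1\}$. We assume throughout that (P-S) is feasible. A *point* is a choice of nonnegative variables which satisfies (MC), but not necessarily $A\le b$.

### Notation

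Let $r^*_{k,n}(\gamma)=\sup_{p\ge0}\{r_{k,n}(p)-\gamma p\}$, which is finite for $\gamma>0$ by 3). The *bid* of user $k$ for subcarrier $n$ at the price $\gamma\ge0$, and the highest bid at the price vector $\lambda\in\mathbb R_+^m$, are

$$
\beta_{k,n}(\gamma)=\sup_{p\ge0}\{u_{k,n}(p)-\gamma a_{k,n}(p)\},\qquad \beta_n(\lambda)=\max_k\beta_{k,n}(\lambda_{i(k)}).
$$

We write $c_{\mathcal S}$ for the number of pairs $(k,n)$ with $x_{k,n}\in\mathcal S$, and $J_n$ for the number of users with a positive share in subcarrier $n$. The subcarrier is *shared* if $J_n\ge2$.

## III. Resource Allocation with Subcarrier Sharing

### A. Convexity and the Dual Problem

We begin with the standard substitution $q=xp$, used in [1] and earlier in [15]. Define $f_{k,n}(x,q)=x\,r_{k,n}(q/x)$ for $x>0$ and $f_{k,n}(0,q)=0$. Let (P-C) be the problem in the variables $z=\{x_{k,n},q_{k,n}\}_{k,n}$ obtained from (P-S) by replacing each power $x_{k,n}p_{k,n}$ by $q_{k,n}\ge0$ and each rate $x_{k,n}r_{k,n}(p_{k,n})$ by $f_{k,n}(x_{k,n},q_{k,n})$.

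**Proposition 1.** *Each $f=f_{k,n}$ is continuous on $\mathbb R_+^2$ and satisfies*

$$
f(x,q)+f(x',q')\le f(x+x',q+q'). \tag{1}
$$

*Problem (P-C) is convex and equivalent to (P-S).*

*Proof:* For every $\gamma>0$, the definition of $r^*_{k,n}$ gives

$$
0\le f(x,q)\le\gamma q+x\,r^*_{k,n}(\gamma). \tag{2}
$$

As $\gamma$ is arbitrary, $f$ is continuous at $x=0$, and hence everywhere. For $x,x'>0$, inequality (1) is the concavity of $r_{k,n}$ with weights proportional to $x$ and $x'$. The remaining cases follow by continuity. Being positively homogeneous, $f$ is concave by (1). Thus $U$ is concave and each $A_i$ is convex in $z$.

Setting $q=xp$ preserves $U$ and $A$. Conversely, set $p=q/x$ where $x>0$ and $p=0$ elsewhere. This keeps all shares and rates and spends no more power, so $U$ does not decrease and no $A_i$ increases. ∎

The Lagrangian is $L=U+\lambda^T(b-A)$.

**Proposition 2.** *Problems (P), (P-S) and (P-C) have the same dual function*

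$$
g(\lambda)=\lambda^Tb+\sum_n\beta_n(\lambda),\qquad\lambda\ge0 .
$$

*The dual value $D=\inf_{\lambda\ge0}g(\lambda)$ is finite, and every feasible point has $U\le D$.*

*Proof:* In (P-S), subcarrier $n$ contributes to $L$ an average of the numbers $u_{k,n}(p_{k,n})-\lambda_{i(k)}a_{k,n}(p_{k,n})$. The supremum of this average is $\beta_n(\lambda)$, and binary shares suffice to approach it. The substitutions in Prop. 1 show that (P-C) has the same supremum. A feasible point satisfies $U\le L\le g(\lambda)$. Finally, $g(1,\dots,1)<\infty$ by 3). ∎

Up to the sign for the power problems, these are the dual problems stated in [1].

### B. One Cut per Constraint

At fixed prices, a subcarrier goes to its highest bidder. The difficulty is that consumption jumps when the highest bidder changes. The following construction removes these jumps at the cost of one cut per price.

**Proposition 3.** *Let $1/\varepsilon$ be a positive integer and $B=[\varepsilon,1/\varepsilon]^m$. There is a point $z$ of (P-C) with at most $N+m$ positive shares such that*

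$$
L(z,\mu)\ge D-\varepsilon\quad\text{for all }\mu\in B. \tag{3}
$$

*Proof:* For a price $\gamma\in[\varepsilon,1/\varepsilon]$, any power that does at least as well as $p=0$ in the definition of $\beta_{k,n}(\gamma)$ satisfies $r_{k,n}(p)\ge\varepsilon p$. By 3), the powers with this property form a compact set. Hence the bid is attained, and we fix a maximizer $p_{k,n}(\gamma)$. Let $M$ bound all $|a_{k,n}|$ on these compact sets. Then each bid is $M$-Lipschitz on $[\varepsilon,1/\varepsilon]$. Choose $\delta>0$ such that $\varepsilon/\delta$ is an integer and $2NM\delta\le\varepsilon$.

*Cutting the band.* Identify subcarrier $n$ with the interval $[n-1,n)$. Given $\lambda\in B$, define the local prices at position $s\in[0,N)$ by

$$
\ell_i(s)=\delta\left\lfloor\frac{\lambda_i}{\delta}+\frac sN\right\rfloor,\qquad i=1,\dots,m. \tag{4}
$$

They satisfy $|\ell_i(s)-\lambda_i|<\delta$. They also lie in $[\varepsilon,1/\varepsilon]$, since both endpoints are multiples of $\delta$.

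Give each position $s$ of subcarrier $n$ to the highest bidder $k$ at the prices $\ell(s)$, with ties going to the lowest index. This user transmits there with power $p_{k,n}(\ell_{i(k)}(s))$. Each $\ell_i$ jumps at most once, so the band consists of at most $N+m$ intervals, or *pieces*, on which subcarrier, user and power are constant. Let $\hat U(\lambda)$ and $\hat A_i(\lambda)$ be the total utility and the total usage charged to constraint $i$, with each piece weighted by its length.

*Choosing the prices.* The usage $\hat A$ has two properties.

a) It is continuous. Changing $\lambda_i$ by $t$ alters the local prices only on a set of length at most $N|t|/\delta$, and the usage at each position is at most $M$ in absolute value.

b) Raising $\lambda_i$ does not decrease $\hat A_j$ for $j\ne i$. The users charged to $j$ keep their bids and powers. In a rate problem, the bids of the users charged to $i$ can only fall, so the users charged to $j$ can only gain positions, and $a\ge0$. In a power problem, those bids can only rise, so the users charged to $j$ can only lose positions, and $a\le0$.

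Consider the set of all $\lambda\in B$ such that, for every $i$, either $\lambda_i=\varepsilon$ or $\hat A_i(\lambda)\ge b_i$. It contains $(\varepsilon,\dots,\varepsilon)$ and is compact by a). Fix a member $\lambda$ that maximizes $\sum_i\lambda_i$. If $\hat A_i(\lambda)>b_i$ and $\lambda_i<1/\varepsilon$, then by a) and b) we could raise $\lambda_i$ slightly and stay in the set. Therefore

$$
\hat A_i<b_i\ \Rightarrow\ \lambda_i=\varepsilon,\qquad \hat A_i>b_i\ \Rightarrow\ \lambda_i=1/\varepsilon .
$$

It follows that

$$
\mu^T(b-\hat A)\ge\lambda^T(b-\hat A)\quad\text{for all }\mu\in B. \tag{5}
$$

*Evaluating the allocation.* The winner $k$ of a position $s$ in subcarrier $n$, with its power $p$, satisfies

$$
u_{k,n}(p)-\lambda_{i(k)}a_{k,n}(p)\ \ge\ \beta_n(\ell(s))-M\delta\ \ge\ \beta_n(\lambda)-2M\delta .
$$

Summing over the pieces, weighted by their lengths, and using (5) gives, for all $\mu\in B$,

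$$
\hat U+\mu^T(b-\hat A)\ \ge\ \hat U+\lambda^T(b-\hat A)\ \ge\ g(\lambda)-2NM\delta\ \ge\ D-\varepsilon .
$$

Let $x_{k,n}$ be the total length of the pieces of user $k$ in subcarrier $n$, and let $q_{k,n}$ be their length-weighted total power. This defines a point $z$ with at most $N+m$ positive shares. Merging the pieces preserves power and, by (1), loses no rate. Hence $U(z)\ge\hat U$ and $A(z)\le\hat A$, which proves (3). ∎

### C. Zero Duality Gap and the Number of Shared Subcarriers

The main result follows by letting $\varepsilon$ tend to zero.

**Proposition 4.** *Let (P-S) be a feasible instance of any of the four problems, with rate functions as in Section II. Then its optimal value equals $D$ and is attained by a solution with $\sum_n(J_n-1)\le m$. This solution shares at most $m$ subcarriers and satisfies*

1) $c_{\{1\}}\ge N-m$,
2) $c_{(0,1)}\le m+N-c_{\{1\}}\le2m$.

*Proof:* Take the points of Prop. 3 for $\varepsilon=1,\frac12,\frac13,\dots$. In all four problems, (3) with $\mu=(1,\dots,1)$ and (2) with $\gamma=\frac12$ give

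$$
D-1\le\sum_ib_i+\sum_{k,n}\bigl(f_{k,n}(x_{k,n},q_{k,n})-q_{k,n}\bigr)\le\sum_ib_i+\sum_{k,n}r^*_{k,n}(\tfrac12)-\frac12\sum_{k,n}q_{k,n}.
$$

The points are therefore bounded, and a subsequence converges to a point $z$. A share that is positive in $z$ is eventually positive along the subsequence, so $z$ has at most $N+m$ positive shares. By continuity,

$$
U(z)+\mu^T(b-A(z))\ge D\quad\text{for all }\mu\in(0,\infty)^m .
$$

Letting $\mu_i\to\infty$ shows that $A_i(z)\le b_i$. Letting $\mu\to0$ shows that $U(z)\ge D$. By Prop. 2, $z$ is optimal with value $D$, and Prop. 1 turns it into a solution to (P-S) with the same shares.

We thus have $\sum_n(J_n-1)\le m$. The number $S=N-c_{\{1\}}$ of shared subcarriers is then at most $m$, and $c_{(0,1)}=S+\sum_n(J_n-1)\le S+m$. ∎

It remains to describe how solutions are obtained from a dual optimum.

**Corollary 1.** *If $\lambda$ minimizes $g$, then the solutions to (P-S) are exactly the feasible points such that*

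1) *$\lambda_i(b_i-A_i)=0$ for all $i$,*
2) *$x_{k,n}>0$ only if user $k$ is a highest bidder for subcarrier $n$ at $\lambda$ and $p_{k,n}$ attains its bid.*

*A minimizer exists if some point satisfies $A_i<b_i$ for all $i$. This always holds for the rate problems.*

*Proof:* For a feasible point,

$$
g(\lambda)-U=\sum_i\lambda_i(b_i-A_i)+\sum_{k,n}x_{k,n}\bigl(\beta_n(\lambda)-u_{k,n}(p_{k,n})+\lambda_{i(k)}a_{k,n}(p_{k,n})\bigr).
$$

All terms on the right are nonnegative. By Prop. 4, the point is optimal exactly when they all vanish.

A strictly feasible point gives $g(\lambda)\ge U+\lambda^T(b-A)\to\infty$ as $\|\lambda\|\to\infty$ in $\mathbb R^m_+$. As a supremum of affine functions, $g$ is lower semicontinuous, so it has a minimizer. In the rate problems, zero power is strictly feasible. ∎

For the power problems, [1] uses strict feasibility implicitly through Slater's theorem. Without it, a dual optimum need not exist. Take $K=N=1$, $r(p)=1-\max\{1-p,0\}^2$ and $r^{\min}=1$. Then $D=-1$, while $g(\lambda)\ge-1+t-\lambda t^2>-1$ for small $t>0$. Prop. 4 holds in this case as well.

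## IV. Performance of Dual Methods

We now round the solution of Prop. 4, following the approach of [1]. Let $V=|D|$ be its sum rate in a rate problem and its sum power in a power problem. Since $V$ is also the dual value, each absolute bound below also bounds the duality gap of (P).

### A. Performance under a Global Constraint

Define $r_n(p)=\max_kr_{k,n}(p)$ and $\psi_n(y)=\inf\{p\ge0\mid r_n(p)\ge y\}$ for $y\ge0$. Let $r_n^{\rm conv}$ be the closed concave envelope of $r_n$, and let $\psi_n^{\rm conv}$ be the closed convex envelope of $\psi_n$. The a-priori loss terms of [1] are

$$
L''_{\rm SRMP}=\max_n\sup_{p\ge0}\{r_n^{\rm conv}(p)-r_n(p)\},\qquad
L''_{\rm SPMP}=\max_n\sup_{y:\,\psi_n(y)<\infty}\{\psi_n(y)-\psi_n^{\rm conv}(y)\}.
$$

**Proposition 5.** *The SRMP has a feasible point with sum rate at least $V-L''_{\rm SRMP}$. If its relaxation is feasible, the SPMP has a feasible point with sum power at most $V+L''_{\rm SPMP}$.*

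*Proof:* By Prop. 4, at most one subcarrier $n$ is shared, and there is nothing to show if none is. Let $\tilde p=\sum_kx_{k,n}p_{k,n}$ and $\tilde r=\sum_kx_{k,n}r_{k,n}(p_{k,n})$.

For the SRMP, give the subcarrier and the power $\tilde p$ to a user attaining $r_n(\tilde p)$. The total power is unchanged. As $r_n^{\rm conv}$ is concave and dominates every $r_{k,n}$,

$$
\tilde r\le r_n^{\rm conv}(\tilde p)\le r_n(\tilde p)+L''_{\rm SRMP}.
$$

For the SPMP, one of the sharing users reaches the rate $\tilde r$ alone. Hence $\psi_n(\tilde r)$ is finite, and it is attained by continuity. Give the subcarrier to a user who reaches $\tilde r$ with this power. The demand is still met, and convexity yields

$$
\psi_n(\tilde r)-L''_{\rm SPMP}\le\psi_n^{\rm conv}(\tilde r)\le\sum_kx_{k,n}\,\psi_n\bigl(r_{k,n}(p_{k,n})\bigr)\le\tilde p. \qquad ∎
$$

These roundings do at least as well as choosing the better of the two sharing users. They therefore also meet the instance-dependent bounds $L$ and $L'$ of [1, Sec. III-C], which are defined as the loss of that choice and its worst case over the shares.

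Let $V>0$, and let $P^{\rm rel}$ be the ratio of the rounded sum rate or sum power to the optimum of (P). This optimum is at most $V$ for rate and at least $V$ for power. With $\rho=NL''/V$ for the respective problem, we obtain

$$
P^{\rm rel}_{\rm SRMP}\ge1-\frac{\rho_{\rm SRMP}}N,\qquad P^{\rm rel}_{\rm SPMP}\le1+\frac{\rho_{\rm SPMP}}N .
$$

### B. Performance under Individual Constraints

Let $\bar r$ be the largest value $r_{k,n}(p_{k,n})$ over the shared subcarriers and the users sharing them, with $\bar r=0$ if there are none.

**Proposition 6.** *The SRMPI has a feasible point with sum rate at least $V-K\bar r/2$.*

*Proof:* Give each shared subcarrier $n$ to a user $k$ with the largest share, so that $x_{k,n}\ge1/J_n$, and let this user spend the power $x_{k,n}p_{k,n}$. No user spends more than before. User $k$ loses no rate, because $r_{k,n}(xp)\ge x\,r_{k,n}(p)$ for $x\in[0,1]$. As $J_n\ge2$, the other users together lose at most

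$$
(1-x_{k,n})\,\bar r\le\frac{J_n-1}{J_n}\,\bar r\le\frac{J_n-1}{2}\,\bar r .
$$

Summing over $n$ and using $\sum_n(J_n-1)\le K$ proves the claim. ∎

This is the bound (13) of [1], obtained without the auxiliary optimization problems used there. For $V>0$ and $\rho_{\rm SRMPI}=N\bar r/V$, it gives

$$
P^{\rm rel}_{\rm SRMPI}\ge1-\frac{\rho_{\rm SRMPI}\,K}{2N}.
$$

For the SPMPI, Prop. 4 holds, but no rounding guarantee is claimed here or proved in [1]. Indeed, with positive demands and $K>N$, the relaxation can be feasible while (P) is not.

## V. Conclusion

For the four RAPs of [1], with concave sublinear rate functions and a feasible relaxation, zero duality gap and the bound on subcarrier sharing come from the same construction. Rounding the prices as in (4) cuts the band at most once per constraint and makes consumption continuous in the prices. The number of cuts bounds the sharing, and raising the prices as far as possible closes the gap. The performance bounds for the SRMP, the SPMP and the SRMPI then follow in a few lines each.

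## References

[1] S. Görtzen and A. Schmeink, "Non-asymptotic bounds on the performance of dual methods for resource allocation problems," *IEEE Trans. Wireless Commun.*, vol. 13, 2014.

[2] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, no. 7, pp. 1310–1322, 2006.

[3] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[4] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, no. 1, pp. 25–38, 1969.

[5] J. P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, no. 3, pp. 225–245, 1976.

[6] L. Zhou, "A simple proof of the Shapley-Folkman theorem," *Economic Theory*, vol. 3, pp. 371–372, 1993.

[7] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, pp. 355–378, 2016.

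[8] Y. Bi and A. Tang, "Duality gap estimation via a refined Shapley-Folkman lemma," *SIAM J. Optim.*, vol. 30, no. 2, pp. 1094–1118, 2020.

[9] S. S. Dey and J. Xu, "Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley-Folkman perspective," arXiv:2601.19003, 2026.

[10] A. S. Kelso and V. P. Crawford, "Job matching, coalition formation, and gross substitutes," *Econometrica*, vol. 50, no. 6, pp. 1483–1504, 1982.

[11] D. P. Bertsekas, "The auction algorithm for assignment and other network flow problems: a tutorial," *Interfaces*, vol. 20, no. 4, pp. 133–149, 1990.

[12] D. Chakrabarty and G. Goel, "On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP," *SIAM J. Comput.*, vol. 39, no. 6, pp. 2189–2211, 2010.

[13] C. R. Hobby and J. R. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.*, vol. 16, pp. 665–670, 1965.

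[14] H. W. Kuhn, "Some combinatorial lemmas in topology," *IBM J. Res. Develop.*, vol. 4, no. 5, pp. 518–524, 1960.

[15] C. Y. Wong, R. S. Cheng, K. B. Letaief, and R. D. Murch, "Multiuser OFDM with adaptive subcarrier, bit, and power allocation," *IEEE J. Sel. Areas Commun.*, vol. 17, no. 10, pp. 1747–1758, 1999.
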